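\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Na}{\mathcal{N}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\Wa}{\mathcal{W}}
\newcommand{\fr}{\mathrm{free}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Eigenvalue rigidity for Gaussian and Wishart matrices\\ with arbitrary covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y$ be a Hermitian $(d\times d)$-matrix with jointly Gaussian entries, with any mean and any covariance. Let $v^2$ be the norm of the covariance matrix of the entries and $\rho\leq d^2$ its effective rank. We prove that all the ordered eigenvalues of $Y$ are simultaneously close to the corresponding quantiles of the associated free semicircular model: the expected maximal error is at most a universal multiple of $v\sqrt{1+\log\rho}$. This order is optimal in the worst case. No flatness, regularity or stability condition is imposed, so the estimate covers the bulk, the edges and the outliers alike. We then locate every eigenvalue of a general Wishart matrix $XX'+Q$, where $X$ is any real Gaussian data matrix and $Q$ is a deterministic symmetric matrix. This gives two-sided estimates of the central trace moments of every even order. The proof rests on a second order identity for the free eigenvalue counting function, evaluated at the minimizer of a penalized problem.
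\end{abstract}

\section{Introduction}

Let $X=[X_1,\ldots,X_N]$ be a real $(r\times N)$-matrix with jointly Gaussian entries, and consider the centered Wishart matrix
\begin{equation}\label{centered}
XX'-\EE(XX')=\sum_{1\leq i\leq N}\big(X_iX_i'-\EE(X_iX_i')\big).
\end{equation}
For a single centered column with covariance $P$, Bishop and Del Moral~\cite{BD} computed the matrix moments of (\ref{centered}) by a non commutative binomial formula and bounded them in the Loewner order. They asked for an extension to more general Wishart matrices. Independent columns with a common covariance are treated in~\cite{BDN}. For that model the size of the operator norm is known up to constants~\cite{KL} and to first order~\cite{Han}.

Moments are a way of reaching the spectrum. Those of fixed order describe where most eigenvalues lie, and those of large order describe the extreme ones. A more complete answer would give a deterministic location for the $j$-th eigenvalue, for every $j$. Such a statement is called a rigidity estimate. Rigidity has been proved for Wigner matrices~\cite{EYY}, for sample covariance matrices with a regular population spectrum~\cite{KY}, and for correlated matrices of mean field type~\cite{AEK,AEKS}. These proofs go through the stability of a self-consistent equation, and they need structural assumptions on the model.

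For arbitrary Gaussian matrices, the theory of intrinsic freeness~\cite{BBH,BCSH} shows that the spectrum is close, as a set, to that of a deterministic operator. When that spectrum is an interval, closeness of the sets locates the first and the last eigenvalue, but none of those in between.

This article proves a rigidity estimate for every Hermitian Gaussian matrix, with an error of optimal order in the worst case. We then transfer it to (\ref{centered}). The columns may be dependent and non centered, and their covariances need not commute.

\subsection{Statement of the main results}

Let $\MM_d$ be the space of complex $(d\times d)$-matrices and $\HH_d$ the real subspace of Hermitian ones. We write $\Vert\cdot\Vert$ for the operator norm and $\Vert\cdot\Vert_F$ for the Frobenius norm. A Gaussian matrix in $\HH_d$ and its free model are given by
\[
Y=A_0+\sum_{1\leq k\leq m}g_k\,A_k
\qquad\mbox{and}\qquad
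Y_{\fr}=A_0\otimes 1+\sum_{1\leq k\leq m}A_k\otimes\xi_k .
\]
Here $A_k\in\HH_d$, the $g_k$ are independent real standard Gaussian variables, and the $\xi_k$ are free standard semicircular elements of a von Neumann algebra $\Aa$ with a faithful normal tracial state $\tau$. The moments of the $\xi_k$ are given by Isserlis' formula restricted to non crossing pairings. We exclude the trivial case of a deterministic $Y$ and set
\begin{equation}\label{param}
v:=\sup_{\vert w\vert=1}\Big\Vert\sum_{1\leq k\leq m}w_kA_k\Big\Vert_F
\qquad\mbox{and}\qquad
\rho:=\frac{1}{v^2}\sum_{1\leq k\leq m}\Vert A_k\Vert_F^2 .
\end{equation}
Thus $v^2$ and $\rho v^2$ are the norm and the trace of the covariance matrix of the entries of $Y$, and $1\leq\rho\leq d^2$. The Gram matrix $(\tr(A_kA_l))$ is real, so $w$ may be taken real or complex.

The counting function and the quantiles of a self-adjoint $a\in\MM_d\otimes\Aa$ are
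\[
\Na(a,x):=(\tr\otimes\tau)\big(1_{]x,\infty[}(a)\big),
\qquad
\gamma(a,u):=\inf\{x:\Na(a,x)\leq u\},\qquad 0<u<d .
\]
For a matrix, $\Na(a,x)$ is the number of eigenvalues larger than $x$. Writing $\lambda_1(Y)\geq\ldots\geq\lambda_d(Y)$ for the eigenvalues of $Y$, we measure the error by
\begin{equation}\label{Delta}
\Delta(Y):=\max_{1\leq j\leq d}\ \sup_{j-1<u<j}\big\vert\lambda_j(Y)-\gamma(Y_{\fr},u)\big\vert .
\end{equation}
This is the $\infty$-Wasserstein distance between the spectral distributions of $Y$ and $Y_{\fr}$. Throughout, $c$ denotes a universal constant whose value may change from line to line.

\begin{theo}\label{theo-1}
Every Hermitian Gaussian matrix satisfies
\begin{equation}\label{main}
\EE\,\Delta(Y)\leq c\,v\,\sqrt{1+\log\rho}.
\end{equation}
Moreover, with $\sigma_*:=\sup\{\Vert\sum_kw_kA_k\Vert:w\in\RR^m,\ \vert w\vert=1\}\leq v$, for any $t\geq0$ we have
\begin{equation}\label{tail}
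\PP\big(\Delta(Y)\geq c\,v\sqrt{1+\log\rho}+\sigma_*t\big)\leq e^{-t^2/2}.
\end{equation}
\end{theo}

The proof is given in section~\ref{sec-rigid}. The quantity $\Delta(Y)$ dominates the Hausdorff distance between the two spectra. In addition, at any point $x$ whose distance to the spectrum of $Y_{\fr}$ exceeds $\Delta(Y)$, the two counting functions agree exactly.

The order of (\ref{main}) cannot be improved. For $Y=\mathrm{diag}(g_1,\ldots,g_d)$ we have $v=1$, $\rho=d$ and $\Delta(Y)\geq\max_j\vert g_j\vert-2$. The same order occurs with mean field noise. Take $Y=L\,\mathrm{diag}(1,\ldots,d)+G$, where $G$ is a GUE matrix with entries of unit variance, so that $v=1$ and $\rho=d^2$. As $L\to\infty$ the eigenvalues fluctuate like $d$ independent standard Gaussian variables. No deterministic locations can then achieve an error of smaller order than $\sqrt{\log d}$.

Theorem~\ref{theo-1} is derived from the following comparison of counting functions, proved in section~\ref{sec-count}.

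\begin{theo}\label{theo-2}
Let $Y$ be a Hermitian Gaussian matrix, $t\geq1$ and $\delta:=4v(1+t)$. For any $x\in\RR$ we have
\begin{equation}\label{count}
\Na(Y_{\fr},x+\delta)-2\rho\,e^{-t^2}\ \leq\ \EE\,\Na(Y,x)\ \leq\ \Na(Y_{\fr},x-\delta)+2\rho\,e^{-t^2}.
\end{equation}
\end{theo}

The counts in (\ref{count}) are not normalized. Once $t^2>\log(2\rho)$, the additive error is less than one eigenvalue.

We turn to Wishart matrices. Let $X=C_0+\sum_kg_kC_k$ be a real Gaussian $(r\times N)$-matrix. Define $X_{\fr}$, $v$ and $\rho$ as above, with $C_k$ in place of $A_k$. For a deterministic real symmetric $(r\times r)$-matrix $Q$ we set
\[
\Wa:=XX'+Q\qquad\mbox{and}\qquad\Wa_{\fr}:=X_{\fr}X_{\fr}^*+Q\otimes1,
\]
and we define $\Delta(\Wa)$ as in (\ref{Delta}). The choice $Q=-\EE(XX')$ gives (\ref{centered}).

\begin{theo}\label{theo-3}
For any real Gaussian matrix $X$, any symmetric $Q$ and any $n\geq1$ we have
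\begin{equation}\label{wishart}
\EE\big[\Delta(\Wa)^n\big]^{1/n}\leq\delta_n:=c\,\Big(\Vert X_{\fr}\Vert\,v\sqrt{n+\log\rho}+v^2\,(n+\log\rho)\Big).
\end{equation}
Consequently, for any integer $n\geq1$,
\begin{equation}\label{moments}
\Big\vert\Big[\tfrac1r\,\EE\tr(\Wa^{2n})\Big]^{\frac1{2n}}-\Big[\tfrac1r\,(\tr\otimes\tau)(\Wa_{\fr}^{2n})\Big]^{\frac1{2n}}\Big\vert\leq\delta_{2n},
\end{equation}
and $\EE(\Wa^{2n})\leq(\Vert\Wa_{\fr}\Vert+\delta_{2n})^{2n}\,I$ in the Loewner order.
\end{theo}

The proof is given in section~\ref{sec-wishart}. As an example, let the columns $X_i$ be independent and centered, with covariances $P_i$. Then
\[
v^2=\max_i\Vert P_i\Vert,\qquad \rho=v^{-2}\sum_i\tr(P_i),\qquad
\Vert X_{\fr}\Vert\leq\Big\Vert\sum_iP_i\Big\Vert^{1/2}+\max_i\,\tr(P_i)^{1/2},
\]
the last bound being the free Khintchine inequality~\cite[section 9.9]{Pis03}. When $P_i=P/N$, the matrix $XX'$ is the sample covariance $P_N$. With $r_P:=\tr(P)/\Vert P\Vert$, and since $\log(eNr_P)\leq N+r_P$, we obtain
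\[
\EE\,\Delta(P_N-P)\leq c\,\sqrt{\frac{\log(eNr_P)}{r_P}}\ \ \Vert P\Vert\left(\sqrt{\frac{r_P}{N}}+\frac{r_P}{N}\right).
\]
By~\cite{KL}, the product of the last two factors has the order of $\EE\Vert P_N-P\Vert$. Hence, for any $P$, every eigenvalue of $P_N-P$ is deterministic up to a negligible fraction of the norm as soon as $r_P\gg\log(eN)$.

\subsection{Some notation}

For $B\in\MM_d$ we set $\re B:=(B+B^*)/2$ and $\im B:=(B-B^*)/(2i)$. We identify $B$ with $B\otimes1$, and scalars with multiples of the identity. Sums over $k$ and $l$ run from $1$ to $m$. The centered part of $Y$ and its variance map are
\[
G:=\sum_kg_kA_k\qquad\mbox{and}\qquad\Sa(B):=\EE(GBG)=\sum_kA_kBA_k .
\]
The map $\Sa$ preserves the Loewner order and commutes with taking adjoints, and $\tr\Sa(I)=\rho v^2$. We write $Df$ and $D^2f$ for the first two differentials of a function $f$ on $\HH_d$.

Counting functions are right continuous, so that
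\begin{equation}\label{inverse}
\gamma(a,u)\leq x\iff\Na(a,x)\leq u .
\end{equation}
In particular $\Na(a,x)$ is the Lebesgue measure of $\{u:\gamma(a,u)>x\}$, and therefore
\begin{equation}\label{sandwich}
\Delta(Y)\leq\epsilon\ \Longrightarrow\ \forall x\in\RR\quad\Na(Y_{\fr},x+\epsilon)\leq\Na(Y,x)\leq\Na(Y_{\fr},x-\epsilon).
\end{equation}

\section{Some preliminary results}

\subsection{The Dyson equation and the law of inertia}

We use one fact from free probability. For $\im z>0$, the matrix $M=(\id\otimes\tau)[(z-Y_{\fr})^{-1}]$ solves the Dyson equation
\begin{equation}\label{dyson-0}
M^{-1}=z-A_0-\Sa(M),
\end{equation}
and it is the only solution with $\im M<0$. See~\cite{Leh,HT} for the equation and~\cite{HRS} for uniqueness.

The three lemmas of this section are essentially known. Short proofs are included in the appendix.

\begin{lem}\label{lem-inertia}
Let $a,b\in\MM_d\otimes\Aa$ be self-adjoint, and assume $T^*aT\leq b$ for some invertible $T\in\MM_d\otimes\Aa$. Then $\Na(a,0)\leq\Na(b,0)$. In particular $\Na(a,x)$ is non decreasing in $a$, and for any rectangular matrix $w$ over $\Aa$ and any scalar $\beta>0$,
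\begin{equation}\label{schur}
\Na\left(\begin{pmatrix}a&w\\ w^*&-\beta\end{pmatrix},0\right)=\Na\big(a+\beta^{-1}ww^*,0\big).
\end{equation}
\end{lem}

\subsection{Crossing and concentration estimates}

\begin{lem}\label{lem-cross}
For any $M,B_1,\ldots,B_m\in\MM_d$ we have
\[
\sum_k\Big\Vert\sum_lA_lMA_kB_l\Big\Vert_F^2\leq v^4\,\Vert M\Vert^2\sum_l\Vert B_l\Vert_F^2 .
\]
\end{lem}

\begin{lem}\label{lem-conc}
Let $Z:\RR^m\to\HH_d$ be a polynomial map and $\ell\geq0$ a measurable function on $\RR^m$. Assume that, at every point and for every unit vector $w\in\RR^m$,
\[
\Big\Vert\sum_kw_k\,\partial_kZ\Big\Vert_F\leq\ell\qquad\mbox{and}\qquad\sum_k\Vert\partial_kZ\Vert_F^2\leq\rho\,\ell^2 .
\]
Then for any real $p\geq2$ the eigenvalues $\lambda_j=\lambda_j(Z(g))$, with $g=(g_1,\ldots,g_m)$, satisfy
\[
\sum_{1\leq j\leq d}\EE\,\vert\lambda_j-\EE\lambda_j\vert^p\leq\rho\,\Big(\frac\pi2\sqrt p\Big)^p\,\EE\big[\ell(g)^p\big].
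\]
\end{lem}

\subsection{Comparisons with existing literature}

The closest results are those of Bandeira, Boedihardjo and van Handel~\cite{BBH} and of Bandeira, Cipolloni, Schr\"oder and van Handel~\cite{BCSH}; see also the survey~\cite{Ban}. With $\sigma^2:=\Vert\Sa(I)\Vert$, they bound the Hausdorff distance between the spectra of $Y$ and $Y_{\fr}$ by $c\,(\sigma v)^{1/2}(\log d)^{3/4}$, with the same kind of deviation term as in (\ref{tail}). Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang~\cite{BKNPW} have since sharpened the upper bounds on the norm by Fock space methods.

Theorem~\ref{theo-1} replaces the Hausdorff distance by $\Delta(Y)$, which keeps track of the index of each eigenvalue. Its error is also of smaller order than that of~\cite{BBH,BCSH} whenever $v\ll\sigma\sqrt{\log d}$. To our knowledge, no earlier result locates all the eigenvalues of an arbitrary Gaussian matrix at this scale.

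The rigidity theorems of~\cite{EYY,KY,AEK,AEKS} are complementary to ours. They allow non Gaussian entries and, under their hypotheses, reach the scale of the eigenvalue spacing. For a normalized GUE matrix this is much finer than our bound $c\sqrt{\log d/d}$. The second example after theorem~\ref{theo-1} shows that the finer scale is lost when the mean is arbitrary. We also note that theorem~\ref{theo-3} gives estimates of moments, and not closed formulae like those of~\cite{BD,BDN}.

Several ingredients of the proof are borrowed. Interpolation between $Y$ and $Y_{\fr}$ comes from~\cite{BBH}. Revealing the randomness in small steps while the remainder stays free is used by Wang, Lau and Zhou~\cite{WLZ}, and potentials built on Lehner's formula~\cite{Leh} appear in recent work on matrix discrepancy. Lemma~\ref{lem-cross} is a form of the crossing estimate of~\cite[lemma 3.2]{BB}; compare~\cite[lemma 4.7]{BKNPW}. Infimal convolution is a standard regularization~\cite{LL}, our penalty is the trace exponential of~\cite{AW}, and the increment $MBM$ in proposition~\ref{prop-identity} is the one that appears along random characteristics~\cite{SW}. The new steps are the identity (\ref{identity}) and its combination with the second order optimality condition (\ref{second}). Together they remove the need for any stability estimate on the Dyson equation.

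\section{Free counting functions}\label{sec-free}

\subsection{A regularized model}

Let $\xi_0$ be a further standard semicircular element, free from the others, and set
\[
\Xi:=v\,I\otimes\xi_0+\sum_kA_k\otimes\xi_k .
\]
The added term has norm $2v$. Its role is to give the bound (\ref{M-bound}) below.

Fix $\eta>0$. It serves only to make all functions smooth, and it will be sent to zero. Let
\[
\varphi(y):=\im\log(i\eta-y)=\frac\pi2+\arctan\frac y\eta\ \in\ ]0,\pi[ .
\]
For $s\in[0,1]$ and $A\in\HH_d$ we define the smoothed counting function
\[
F_s(A):=(\tr\otimes\tau)\,\varphi\big(A+\sqrt s\,\Xi\big)\in[0,\pi d].
\]
To the pair $(s,A)$ we attach
\[
R:=(i\eta-A-\sqrt s\,\Xi)^{-1},\qquad M:=(\id\otimes\tau)(R),\qquad V:=-\im M>0,
\]
and the linear maps on $\MM_d$ given by
\[
\Lambda(B):=(\id\otimes\tau)(RBR)\qquad\mbox{and}\qquad\Sa_s(B):=s\,\big(\Sa(B)+v^2B\big).
\]
The Dyson equation of this model is
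\begin{equation}\label{dyson}
M^{-1}=i\eta-A-\Sa_s(M).
\end{equation}
Since $\im(M^{-1})=M^{-1}V(M^*)^{-1}=(M^*)^{-1}VM^{-1}$, its imaginary part reads
\begin{equation}\label{ward}
V=M\,\big(\eta+\Sa_s(V)\big)\,M^*=M^*\,\big(\eta+\Sa_s(V)\big)\,M .
\end{equation}

\begin{lem}\label{lem-norm}
For any $s\in\,]0,1]$, $A\in\HH_d$ and $\eta>0$ we have
\begin{equation}\label{M-bound}
\Vert M\Vert\leq\frac1{v\sqrt s}.
\end{equation}
\end{lem}

\begin{proof}
Set $Z:=v\sqrt s\,M$ and $\Omega:=Z+Z^{-1}$. Then $\im Z<0$, and (\ref{dyson}) gives
\[
\im\Omega=\frac{\eta+s\,\Sa(V)}{v\sqrt s}>0 .
\]
An eigenvalue $z$ of $Z$ therefore satisfies $\im z<0$ and $\im(z+1/z)>0$, which forces $\vert z\vert<1$. The map $z\mapsto z+1/z$ is a conformal bijection from the lower half disc onto the upper half plane. Let $\chi$ be its inverse. The holomorphic functional calculus gives $Z=\chi(\Omega)$.

Because $\im\Omega>0$, the Cayley transform $K=(\Omega-i)(\Omega+i)^{-1}$ has norm less than one. Hence $Z=f(K)$, where $f$ is holomorphic on the unit disc and $\vert f\vert\leq1$. Von Neumann's inequality $\Vert f(K)\Vert\leq\sup\vert f\vert$ yields $\Vert Z\Vert\leq1$.
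\end{proof}

For $s>0$ and $B\in\HH_d$, differentiation under the trace gives
\begin{equation}\label{derivatives}
DF_s(A)[B]=\tr(VB),\qquad D^2F_s(A)[B,B]=q(B):=-\im\tr\big(B\Lambda(B)\big).
\end{equation}
By (\ref{dyson}) we have $(\id\otimes\tau)(\sqrt s\,\Xi R)=(i\eta-A)M-I=\Sa_s(M)M$. Consequently
\begin{equation}\label{time}
\partial_sF_s(A)=-\frac{\im(\tr\otimes\tau)(\Xi R)}{2\sqrt s}
=-\frac12\sum_k\im\tr(A_kMA_kM)-\frac{v^2}2\,\im\tr(M^2).
\end{equation}

Higher derivatives are traces of products of resolvents, and $\Vert R\Vert\leq1/\eta$. Thus, for each $s_0>0$, the derivatives of $(s,A)\mapsto F_s(A)$ of order at most three are bounded on $[s_0,1]\times\HH_d$. For the same reason $F_s(A)$ is Lipschitz in $(\sqrt s,A)$ on $[0,1]\times\HH_d$. These bounds depend on $\eta$ and $d$, and are used only for terms that vanish in a limit.

\subsection{A second order identity}

If $q(A_k)$ were equal to $-\im\tr(A_kMA_kM)$, then by (\ref{time}) $F_s$ would solve the heat equation of the Gaussian matrix $G$, apart from the term in $v^2$. The next proposition gives the correct form of this relation.

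\begin{prop}\label{prop-identity}
Let $B\in\HH_d$ and $T:=\Sa_s(MBM)$. Then
\begin{equation}\label{identity}
q(B-\re T)+q(\im T)=-\im\tr(BMBM).
\end{equation}
\end{prop}

\begin{proof}
The derivative of $M$ with respect to $A$ in a direction $Z\in\HH_d$ is $\Lambda(Z)$. Differentiating (\ref{dyson}) gives
\[
M^{-1}\Lambda(Z)M^{-1}-\Sa_s(\Lambda(Z))=Z .
\]
By complex linearity this holds for all $Z\in\MM_d$. As the dimension is finite, $\Lambda$ is the two-sided inverse of $C\mapsto M^{-1}CM^{-1}-\Sa_s(C)$. Taking $C:=MBM$ we get $\Lambda(B-T)=C$.

Write $Z:=B-T=Z_1+iZ_2$, with $Z_1=B-\re T$ and $Z_2=-\im T$. Since $\tau$ is a trace, $\tr(Z_1\Lambda(Z_2))=\tr(Z_2\Lambda(Z_1))$. The cross terms in $\tr(Z^*\Lambda(Z))$ therefore cancel, and
\[
\tr(Z_1\Lambda(Z_1))+\tr(Z_2\Lambda(Z_2))=\tr(Z^*\Lambda(Z))=\tr(BC)-\tr\big(\Sa_s(C)^*C\big).
\]
The last trace is real, because $\Sa_s$ is self-adjoint for the Frobenius inner product. Taking imaginary parts gives (\ref{identity}).
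\end{proof}

\subsection{A weighted variance estimate}

We apply (\ref{identity}) with $B=A_k$. The correction terms and their matrix variance are
\[
T_k:=\Sa_s(MA_kM),\qquad
\Sigma:=\sum_k\big[(\re T_k)^2+(\im T_k)^2\big]=\frac12\sum_k\big(T_k^*T_k+T_kT_k^*\big).
\]

\begin{prop}\label{prop-variance}
For any $s\in\,]0,1]$, $A\in\HH_d$ and $\eta>0$ we have
\[
\tr(V\Sigma)\leq4v^2\,\tr(V)\qquad\mbox{and}\qquad\tr(\Sigma)\leq4v^2\rho .
\]
\end{prop}

\begin{proof}
Let $U$ be either $V$ or $I$, and set $J:=s\,\tr(M\Sa(U)M^*)$. We use (\ref{ward}) when $U=V$ and (\ref{M-bound}) when $U=I$. In both cases
\begin{equation}\label{weights}
sv^2\,MUM^*\leq U .
\end{equation}
Moreover $J\leq\tr(V)$ in the first case, and $J\leq s\Vert M\Vert^2\tr\Sa(I)\leq\rho$ in the second. Now decompose
\[
T_kU^{1/2}=s\sum_lA_lMA_k\,\big(MA_lU^{1/2}\big)+sv^2\,MA_kMU^{1/2}.
\]
By lemma~\ref{lem-cross} and (\ref{M-bound}), the squared Frobenius norms of the first term sum over $k$ to at most
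\[
s^2v^4\Vert M\Vert^2\sum_l\Vert MA_lU^{1/2}\Vert_F^2=s\,v^4\Vert M\Vert^2J\leq v^2J .
\]
By (\ref{weights}), those of the second term sum to
\[
s^2v^4\,\tr\big(M\,\Sa(MUM^*)\,M^*\big)\leq v^2J .
\]
Hence $\sum_k\tr(UT_k^*T_k)\leq4v^2J$. Finally $T_k^*=\Sa_s(M^*A_kM^*)$, and (\ref{ward}) and (\ref{M-bound}) are symmetric in $M$ and $M^*$. The same argument therefore bounds $\sum_k\tr(UT_kT_k^*)$ by $4v^2\tr(V)$ when $U=V$, and by $4v^2\rho$ when $U=I$.
\end{proof}

\section{A penalized interpolation}

\subsection{A one step estimate}

Fix $\theta,\varepsilon>0$. We let the counting function move its argument by a Hermitian matrix $H$, at the price
\[
\Psi(H):=\tr\psi(H)\qquad\mbox{with}\qquad\psi(y):=\varepsilon\,(\cosh(\theta y)-1).
\]
The resulting potential is
\begin{equation}\label{Phi}
\Phi_s(A):=\min_{H\in\HH_d}\big\{F_s(A-H)+\Psi(H)\big\}.
\end{equation}
The minimum is attained, because $F_s$ is continuous and bounded and $\Psi$ is coercive. We have $0\leq\Phi_s\leq F_s$, and $\Phi_s(A)$ inherits from $F_s(A)$ the Lipschitz property in $(\sqrt s,A)$. We never differentiate $\Phi_s$.

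In an eigenbasis of $H$, with eigenvalues $h_a$, the Hessian of the penalty is
\[
D^2\Psi(H)[B,B]=\sum_{a,b}\frac{\psi'(h_a)-\psi'(h_b)}{h_a-h_b}\,\vert B_{ab}\vert^2,
\]
where the quotient is read as $\psi''(h_a)$ if $h_a=h_b$. Since $\psi''$ is convex, the quotient is at most $(\psi''(h_a)+\psi''(h_b))/2$. Thus
\begin{equation}\label{hess-Psi}
D^2\Psi(H)[B,B]\leq\tr\big(\psi''(H)B^2\big).
\end{equation}

The next proposition exchanges a small amount of free variance for Gaussian variance, at the cost of a small scalar shift.

\begin{prop}\label{prop-step}
Let $s_0\in\,]0,1[$ and $\beta(s):=v/\sqrt s+2\theta v^2$. There is a finite constant $K$, independent of $A$, $s$ and $h$, such that for any $A\in\HH_d$ and $s_0\leq s-h<s\leq1$,
\[
\EE\,\Phi_{s-h}\big(A+\sqrt h\,G-h\beta(s)\big)\leq\Phi_s(A)+2\varepsilon\theta^2v^2\rho\,h+Kh^{3/2}.
\]
\end{prop}

\begin{proof}
Let $H$ be a minimizer in (\ref{Phi}). In this proof $M$, $V$, $q$, $T_k$ and $\Sigma$ are attached to the pair $(s,A-H)$.

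\emph{Optimality conditions.} By (\ref{derivatives}), the first order condition is $\psi'(H)=V$. Since $V>0$ we have $H>0$. The inequality $\cosh y\leq\sinh y+1$ for $y\geq0$ then gives
\begin{equation}\label{first}
\psi''(H)\leq\theta V+\varepsilon\theta^2 .
\end{equation}
The second order condition is $q(B)+D^2\Psi(H)[B,B]\geq0$. With (\ref{hess-Psi}) it gives
\begin{equation}\label{second}
\forall B\in\HH_d\qquad-q(B)\leq\tr\big(\psi''(H)B^2\big).
\end{equation}

\emph{A competitor.} In the minimum that defines $\Phi_{s-h}$ we try the matrix $H+\sqrt h\sum_kg_k\re T_k$. The expectation in the statement is then at most
\[
\EE\,F_{s-h}\Big(A-H+\sqrt h\sum_kg_k(A_k-\re T_k)-h\beta(s)\Big)+\EE\,\Psi\Big(H+\sqrt h\sum_kg_k\re T_k\Big).
\]
We expand both terms by Taylor's formula. The matrix $H$ is bounded independently of $(s,A)$ because $\Psi(H)\leq\pi d$. So are the $T_k$, because $\Vert M\Vert\leq1/\eta$. The derivatives of $F$ are bounded, and those of $\Psi$ grow at most exponentially. The expected remainders are therefore $O(h^{3/2})$, uniformly in $(s,A)$. The terms of order $\sqrt h$ have mean zero. By (\ref{derivatives}) and (\ref{hess-Psi}) we obtain the upper bound $\Phi_s(A)+h\Gamma+Kh^{3/2}$, with
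\[
\Gamma:=-\partial_sF_s(A-H)-\beta(s)\tr(V)+\frac12\sum_kq(A_k-\re T_k)+\frac12\sum_k\tr\big(\psi''(H)(\re T_k)^2\big).
\]

\emph{Cancellation.} Formula (\ref{time}) and proposition~\ref{prop-identity} give
\[
-\partial_sF_s(A-H)+\frac12\sum_kq(A_k-\re T_k)=\frac{v^2}2\im\tr(M^2)-\frac12\sum_kq(\im T_k).
\]
The Hessian $q$ now appears only with the sign that (\ref{second}) controls. Hence
\[
\Gamma\leq\frac{v^2}2\im\tr(M^2)-\beta(s)\tr(V)+\frac12\tr\big(\psi''(H)\,\Sigma\big).
\]
By (\ref{M-bound}), the first term satisfies
\[
\frac{v^2}2\im\tr(M^2)=-v^2\tr(V\re M)\leq\frac v{\sqrt s}\,\tr(V).
\]
By (\ref{first}) and proposition~\ref{prop-variance}, the last term is at most $2\theta v^2\tr(V)+2\varepsilon\theta^2v^2\rho$. The multiples of $\tr(V)$ cancel by the choice of $\beta(s)$, which leaves $\Gamma\leq2\varepsilon\theta^2v^2\rho$.
\end{proof}

\subsection{Expected counting functions}\label{sec-count}

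\begin{proof}[Proof of theorem~\ref{theo-2}]
Apply proposition~\ref{prop-step} $n$ times in succession, starting from $s=1$, with $h=(1-s_0)/n$ and with independent copies of $G$. The Gaussian increments add up to a matrix distributed as $\sqrt{1-s_0}\,G$. As $n\to\infty$, the shifts add up to $\int_{s_0}^1\beta(s)\,ds$ and the total remainder $nKh^{3/2}$ vanishes. Next let $s_0\to0$. Both limits are justified by the Lipschitz property of $\Phi$. Since $\Phi_1\leq F_1$, we get
\begin{equation}\label{integrated}
\EE\,\Phi_0\big(A+G-2v-2\theta v^2\big)\leq F_1(A)+2\varepsilon\theta^2v^2\rho .
\end{equation}
Neither the shift nor the additive error depends on $\eta$.

We choose $\theta=t/v$ and $\varepsilon=\pi/(\cosh(2t^2)-1)$, so that $\psi(2vt)=\pi$. For $t\geq1$ we have $t^2e^{-t^2}\leq e^{-1}$, and hence
\[
2\varepsilon\theta^2v^2\rho=\frac{\pi\rho\,t^2}{\sinh^2(t^2)}\leq\pi\rho\,\frac{4e^{-1}}{(1-e^{-2})^2}\,e^{-t^2}\leq2\pi\rho\,e^{-t^2}.
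\]

For $B,H\in\HH_d$, Weyl's inequality gives $\Na(B,2vt+\sqrt\eta)\leq\Na(B-H,\sqrt\eta)+\Na(H,2vt)$. We also have $F_0(B-H)\geq\varphi(\sqrt\eta)\,\Na(B-H,\sqrt\eta)$ and $\Psi(H)\geq\pi\,\Na(H,2vt)$. Therefore
\[
\Phi_0(B)\geq\varphi(\sqrt\eta)\ \Na(B,2vt+\sqrt\eta).
\]
With $A=A_0-y$ and $y\in\RR$, inequality (\ref{integrated}) now implies
\[
\varphi(\sqrt\eta)\ \EE\,\Na\big(Y,y+2v+4vt+\sqrt\eta\big)\leq(\tr\otimes\tau)\,\varphi(A_0+\Xi-y)+2\pi\rho\,e^{-t^2}.
\]
Let $\eta\to0$. Then $\varphi(\sqrt\eta)\to\pi$, while $\varphi\leq\pi$ and $\varphi\to0$ on $]-\infty,0[$. For any $y'<y$ we obtain
\[
\EE\,\Na(Y,y+2v+4vt)\leq\Na(A_0+\Xi,y')+2\rho\,e^{-t^2}\leq\Na(Y_{\fr},y'-2v)+2\rho\,e^{-t^2}.
\]
The last step uses $A_0+\Xi\leq Y_{\fr}+2v$ and lemma~\ref{lem-inertia}. Letting $y$ decrease to $y'$ proves the upper bound in (\ref{count}).

For the lower bound, apply the upper bound to $-Y$ at the point $-y$, and subtract both sides from $d$. This gives
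\[
\EE\tr1_{[y,\infty[}(Y)\geq(\tr\otimes\tau)\big(1_{[y+\delta,\infty[}(Y_{\fr})\big)-2\rho\,e^{-t^2}.
\]
It remains to let $y$ decrease to $x$.
\end{proof}

\section{Some eigenvalue and moment estimates}

\subsection{Gaussian matrices}\label{sec-rigid}

Write $\lambda_j=\lambda_j(Y)$ and $\gamma(u)=\gamma(Y_{\fr},u)$, and fix $t:=\sqrt{3+\log\rho}$. Lemma~\ref{lem-conc} applies to $Y$ with $\ell=v$ and $p=t^2$. Since $\rho^{1/p}\leq e$ and $e\pi/2<5$, the inequalities of Markov and Jensen give
\begin{equation}\label{conc}
\sum_{1\leq j\leq d}\PP\big(\vert\lambda_j-\EE\lambda_j\vert>5vt\big)\leq e^{-3}
\qquad\mbox{and}\qquad
\EE\max_j\vert\lambda_j-\EE\lambda_j\vert\leq5vt .
\end{equation}
We first compare $\EE\lambda_j$ with the quantiles in the middle of the interval $]j-1,j[$.

\begin{lem}\label{lem-middle}
For any $1\leq j\leq d$ and $u\in[j-3/4,j-1/4]$ we have $\vert\EE\lambda_j-\gamma(u)\vert\leq12\,vt$.
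\end{lem}

\begin{proof}
Let $\delta=4v(1+t)\leq7vt$. The error term in (\ref{count}) equals $2e^{-3}$, and we note that $3e^{-3}<1/4$.

By (\ref{inverse}) and (\ref{count}), $\EE\,\Na(Y,\gamma(u)+\delta)\leq j-1/4+2e^{-3}$. Suppose that $\EE\lambda_j>\gamma(u)+\delta+5vt$. The same then holds for $\EE\lambda_i$ with $i\leq j$, and (\ref{conc}) gives $\EE\,\Na(Y,\gamma(u)+\delta)\geq j-e^{-3}$. This is a contradiction.

Similarly, for any $x<\gamma(u)$ we have $\EE\,\Na(Y,x-\delta)\geq j-3/4-2e^{-3}$. Suppose that $\EE\lambda_j<x-\delta-5vt$. The same then holds for $\EE\lambda_i$ with $i\geq j$, and (\ref{conc}) gives $\EE\,\Na(Y,x-\delta)\leq j-1+e^{-3}$, again a contradiction. We conclude by letting $x$ increase to $\gamma(u)$.
\end{proof}

To reach the ends of $]j-1,j[$ we apply this lemma to larger matrices with the same free spectral distribution.

\begin{lem}\label{lem-all}
For any $1\leq j\leq d$ and $u\in\,]j-1,j[$ we have $\vert\EE\lambda_j-\gamma(u)\vert\leq c\,vt$.
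\end{lem}

\begin{proof}
Let $(B_\alpha)$ be a Frobenius orthonormal basis of $\HH_n$, so that $\sum_\alpha B_\alpha^2=nI$. With independent standard Gaussian variables $g_{k,\alpha}$, set
\[
Y^{(n)}:=A_0\otimes I+\frac1{\sqrt n}\sum_{k,\alpha}g_{k,\alpha}\,A_k\otimes B_\alpha .
\]
Its parameters (\ref{param}) are $v/\sqrt n$ and $n^2\rho$. Its variance map sends $M\otimes I$ to $\Sa(M)\otimes I$. By uniqueness in (\ref{dyson-0}), the solution of its Dyson equation is $M\otimes I$, where $M$ is the solution for $Y$. The free counting function is therefore multiplied by $n$, and the free quantiles of $Y^{(n)}$ are $u\mapsto\gamma(u/n)$.

Lemma~\ref{lem-middle} for $Y^{(n)}$ shows that, for any integer $1\leq b\leq nd$, the oscillation of $\gamma$ on the interval $[(b-3/4)/n,(b-1/4)/n]$ is at most
\[
24\,v\,n^{-1/2}\sqrt{t^2+2\log n}.
\]
Take $n=3^i$ with $i\geq1$. For $b=nj$ these intervals are adjacent and cover $[j-1/4,j[$. For $b=n(j-1)+1$ they are adjacent and cover $]j-1,j-3/4]$. As $2\log3\leq t^2$, the oscillation of $\gamma$ on each of these two sets is at most
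\[
24\,vt\sum_{i\geq1}3^{-i/2}\sqrt{1+i}\leq c\,vt .
\]
Together with lemma~\ref{lem-middle}, this proves the claim.
\end{proof}

\begin{proof}[Proof of theorem~\ref{theo-1}]
By lemma~\ref{lem-all}, $\Delta(Y)\leq\max_j\vert\lambda_j-\EE\lambda_j\vert+c\,vt$. Thus (\ref{main}) follows from (\ref{conc}). By Weyl's inequality, $\Delta(Y)$ is a $\sigma_*$-Lipschitz function of $g$, and Gaussian concentration gives (\ref{tail}).
\end{proof}

\subsection{Wishart matrices}\label{sec-wishart}

\begin{proof}[Proof of theorem~\ref{theo-3}]
Set $\kappa:=\Vert X_{\fr}\Vert>0$, and write $\lambda_j=\lambda_j(\Wa)$ and $\gamma(u)=\gamma(\Wa_{\fr},u)$. A symmetric block matrix with off-diagonal blocks $X$, $X'$ and deterministic diagonal blocks is Gaussian, with parameters $\sqrt2\,v$ and $\rho$.

\emph{Fluctuations.} Theorem~\ref{theo-1} with zero diagonal blocks gives
\[
\EE\big[\Vert X\Vert^p\big]^{1/p}\leq\kappa+c\,v\sqrt{p+\log\rho}\qquad\mbox{for }p\geq1 .
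\]
Since $\partial_k\Wa=C_kX'+XC_k'$, lemma~\ref{lem-conc} applies to $\Wa$ with $\ell=2v\Vert X\Vert$. For $p:=n+1+\log\rho$ it yields
\begin{equation}\label{conc-W}
\EE\Big[\max_j\vert\lambda_j-\EE\lambda_j\vert^p\Big]^{1/p}\leq c\,\big(\kappa\,v\sqrt p+v^2p\big).
\end{equation}

\emph{Linearization.} Let $\epsilon:=c_0v\sqrt{1+\log\rho}$, $b:=\kappa+\epsilon$ and $\delta:=2\kappa\epsilon+\epsilon^2$. For $y\in\RR$ consider
\[
L:=\begin{pmatrix}(Q-y)/b&X\\ X'&-b\end{pmatrix}.
\]
By (\ref{main}), the universal constant $c_0$ can be chosen so that $\PP(\Delta(L)\leq\epsilon)\geq1/2$ for every $y$. Formula (\ref{schur}) gives $\Na(L,0)=\Na(\Wa,y)$. For $e=\pm\epsilon$ it also gives
\[
\Na(L_{\fr},e)=\Na\Big(\Wa_{\fr}-be-\frac e{b+e}\,X_{\fr}X_{\fr}^*,\ y\Big).
\]
As $b+e\geq\kappa$, the operator subtracted from $\Wa_{\fr}$ has norm at most $b\epsilon+\kappa\epsilon=\delta$. By (\ref{sandwich}) and lemma~\ref{lem-inertia}, for each fixed $y$ we have, with probability at least $1/2$,
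\begin{equation}\label{sandwich-W}
\Na(\Wa_{\fr},y+\delta)\leq\Na(\Wa,y)\leq\Na(\Wa_{\fr},y-\delta).
\end{equation}

\emph{Location of the means.} Let $j-1<u<j$. By (\ref{inverse}), the event (\ref{sandwich-W}) with $y=\gamma(u)+\delta$ implies $\Na(\Wa,y)<j$, that is, $\lambda_j\leq\gamma(u)+\delta$. With $y=\gamma(u)-2\delta$ it implies $\Na(\Wa,y)>j-1$, that is, $\lambda_j>\gamma(u)-2\delta$. Each of these two bounds thus holds with probability at least $1/2$, whence
\[
\vert\EE\lambda_j-\gamma(u)\vert\leq2\delta+2\,\EE\vert\lambda_j-\EE\lambda_j\vert .
\]
Combined with (\ref{conc-W}), this proves (\ref{wishart}).

\emph{Moments.} Let $u$ be uniform on $]0,r[$ and independent of $X$. The two terms in (\ref{moments}) are the $L^{2n}$-norms of $\lambda_{\lceil u\rceil}$ and $\gamma(u)$. These variables differ by at most $\Delta(\Wa)$ almost surely, so (\ref{moments}) follows from Minkowski's inequality. The Loewner estimate follows from $\Wa^{2n}\leq\Vert\Wa\Vert^{2n}I$ and $\Vert\Wa\Vert\leq\Vert\Wa_{\fr}\Vert+\Delta(\Wa)$.
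\end{proof}

\section*{Appendix}

\subsection*{Proof of lemma~\ref{lem-inertia}}

Let $e:=1_{]-\infty,0]}(b)$, and let $f$ be the projection onto the range of $Te$, which is closed. By polar decomposition $f$ is equivalent to $e$, so its trace is $d-\Na(b,0)$. The quadratic form of $a$ is non positive on the range of $f$. It is positive on the non zero vectors in the range of $f':=1_{]0,\infty[}(a)$. Hence $f\wedge f'=0$, and Kaplansky's formula gives
\[
\big(d-\Na(b,0)\big)+\Na(a,0)=(\tr\otimes\tau)(f\vee f')\leq d .
\]
This proves the first claim. The choice $T=1$ gives monotonicity. Using both $T$ and $T^{-1}$ shows that $\Na(\cdot,0)$ is invariant under congruence. The block matrix in (\ref{schur}) is congruent to $\mathrm{diag}(a+\beta^{-1}ww^*,-\beta)$, which proves that formula.\qed

\subsection*{Proof of lemma~\ref{lem-cross}}

Working column by column, we may replace the $B_l$ by vectors $y_l\in\mathbb C^d$. Given vectors $z_k\in\mathbb C^d$ and indices $1\leq a,b\leq d$, set
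\[
E_b:=\sum_ly_l(b)\,A_l\qquad\mbox{and}\qquad Z_a:=\sum_k\overline{z_k(a)}\,A_k .
\]
With $(e_a)$ the canonical basis, the Cauchy--Schwarz inequality gives
\[
\Big\vert\sum_{k,l}z_k^*A_lMA_ky_l\Big\vert=\Big\vert\sum_{a,b}e_a^*E_bMZ_ae_b\Big\vert
\leq\Vert M\Vert\Big(\sum_b\Vert E_b\Vert_F^2\Big)^{1/2}\Big(\sum_a\Vert Z_a\Vert_F^2\Big)^{1/2}.
\]
By (\ref{param}), the two sums on the right are at most $v^2\sum_l\vert y_l\vert^2$ and $v^2\sum_k\vert z_k\vert^2$. The lemma follows by taking the supremum over $\sum_k\vert z_k\vert^2=1$.\qed

\subsection*{Proof of lemma~\ref{lem-conc}}

The Hoffman--Wielandt inequality states that $\sum_j(\lambda_j(B)-\lambda_j(C))^2\leq\Vert B-C\Vert_F^2$ for $B,C\in\HH_d$. The functions $\lambda_j\circ Z$ are therefore locally Lipschitz, and almost everywhere
\[
\vert\nabla\lambda_j\vert\leq\ell\qquad\mbox{and}\qquad\sum_j\vert\nabla\lambda_j\vert^2\leq\sum_k\Vert\partial_kZ\Vert_F^2\leq\rho\,\ell^2 .
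\]
In particular $\sum_j\vert\nabla\lambda_j\vert^p\leq\rho\,\ell^p$. The Maurey--Pisier inequality~\cite[theorem 2.2]{Pis86} states that, for a locally Lipschitz integrable $f$ and an independent copy $\tilde g$ of $g$,
\[
\EE\vert f(g)-\EE f(g)\vert^p\leq\Big(\frac\pi2\Big)^p\,\EE\vert\langle\nabla f(g),\tilde g\rangle\vert^p .
\]
Since $\EE\vert g_1\vert^p\leq p^{p/2}$, the right side is at most $(\frac\pi2\sqrt p)^p\,\EE\vert\nabla f(g)\vert^p$. We apply this to each eigenvalue and sum over $j$.\qed

\end{document}
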